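# Phase Transitions in the High Moments of Moments of a Branching Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_n(l)$ be the Gaussian branching random walk on a binary tree of depth $n$. We study the leading order coefficient, as $n\to\infty$, of the $k$th moment of $2^{-n}\sum_l e^{2\beta X_n(l)}$, and determine its exponential growth rate when the integer $k$ then tends to infinity with $\kappa=k\beta^2$ fixed. For fixed $k\ge2$ the moments have one phase transition, at $\kappa=1$. We show that the growth rate has infinitely many, accumulating at $\kappa=1$ from both sides. For $0<\kappa<1$ we classify them all: two are of second order, the first being at $\kappa=1/\log 4$, and the rest are of first order. In the same range the corresponding coefficient for random unitary matrices has no transition.

## 1. Introduction

### 1.1. Leading coefficients: random unitary matrices

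Fyodorov and Keating [10] based their predictions for the maximum of the characteristic polynomial of a Haar distributed matrix $A\in U(N)$ on the *moments of moments*
$$\mathrm{MoM}_{U(N)}(k,\beta):=\mathbb E\left[\left(\frac1{2\pi}\int_0^{2\pi}|\det(I-Ae^{-i\theta})|^{2\beta}d\theta\right)^k\right].$$
The order of growth in $N$ changes at $k\beta^2=1$. For $k\in\mathbb N$, $\beta>0$ and $k\beta^2<1$,
$$\lim_{N\to\infty}\frac{\mathrm{MoM}_{U(N)}(k,\beta)}{\mathrm{MoM}_{U(N)}(1,\beta)^k}=\frac{\Gamma(1-k\beta^2)}{\Gamma(1-\beta^2)^k}.\tag{1.1}$$
This is due to Claeys and Krasovsky [6] for $k=2$ and to Fahs [8] in general. The right hand side is the formula of Fyodorov and Bouchaud [9], which Remy [12] proved for Gaussian multiplicative chaos on the circle.

If $k\to\infty$ with $\kappa=k\beta^2\in(0,1)$ fixed, then (1.1) converges to
$$e^{-\gamma\kappa}\,\Gamma(1-\kappa)=\prod_{m=1}^\infty\left[\left(1-\frac\kappa m\right)e^{\kappa/m}\right]^{-1},\tag{1.2}$$
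where $\gamma$ is Euler's constant. The limit is analytic throughout the subcritical range.

### 1.2. Leading coefficients: the branching random walk

Attach independent $\mathcal N(0,\frac12\log2)$ variables to the edges of a binary tree of depth $n$, and let $X_n(l)$ be their sum along the path from the root to the leaf $l$. Write $\mathrm{lcl}(l,l')$ for the level of the last common ancestor of two leaves, so that $\mathrm{lcl}(l,l)=n$. The branching moments of moments are
$$\mathrm{MoM}_n(k,\beta):=\mathbb E\left[\left(\frac1{2^n}\sum_le^{2\beta X_n(l)}\right)^k\right]=\frac1{2^{kn}}\sum_{l_1,\dots,l_k}2^{\beta^2\sum_{i,j}\mathrm{lcl}(l_i,l_j)}.\tag{1.3}$$
Derrida and Spohn [7] computed the first few. Bailey and Keating [2] proved that, for integer $k\geq2$ and real $\beta\ne0$,
$$\mathrm{MoM}_n(k,\beta)\sim\begin{cases}\rho(k,\beta)\,2^{k\beta^2n},&k\beta^2<1,\\ \sigma(k,\beta)\,n2^n,&k\beta^2=1,\\ \tau(k,\beta)\,2^{(k^2\beta^2-k+1)n},&k\beta^2>1,\end{cases}\tag{1.4}$$
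as $n\to\infty$, with positive constants $\rho,\sigma,\tau$. With $N=2^n$ these are the random matrix orders of growth. Bailey and Keating plotted the coefficients for $k\le5$, and remarked that $\rho$ does not seem to have the form (1.1).

We ask what becomes of these plots as $k$ grows. In particular, does the subcritical range remain a single phase, as it does in (1.2)? The answer is that it breaks into infinitely many.

Letting $n\to\infty$ in (1.3) gives
$$\rho(k,\beta)=\mathbb E\Big[2^{\beta^2\sum_{i\ne j}\mathrm{lcl}(l_i,l_j)}\Big],\tag{1.5}$$
where the $l_i$ are independent uniform rays of the infinite tree. Thus $\rho$ is the partition function of an attractive log-gas on the $2$-adic integers. For a fixed number of particles, the recursions, explicit formulae and poles of such integrals are studied by Sinclair [13], Webster [15] and Zúñiga-Galindo et al. [17]. Torba and Zúñiga-Galindo [14] treat the mean-field limit of repulsive $p$-adic gases. Our scaling is the one used for planar vortices at negative temperature by Caglioti et al. [4] and Kiessling [11]. We know of no earlier study of $\rho$, $\sigma$ or $\tau$ in this limit.

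## 2. Results and Proof Outline

For $\kappa>0$ and integer $k\ge2$, put $\beta=\sqrt{\kappa/k}$ and
$$L_k(\kappa):=2^{-(k-1)\kappa}\times\begin{cases}\rho(k,\beta),&\kappa<1,\\ \sigma(k,\beta),&\kappa=1,\\ \tau(k,\beta),&\kappa>1.\end{cases}$$
The prefactor removes the contribution to $\rho$ of the average of $X_n$ over the leaves. This makes the comparison with (1.2) fair, since $\log|\det(I-Ae^{-i\theta})|$ has average zero on the circle. It does not affect the transitions.

### 2.1. Results

**Theorem 2.1.** *The limit*
$$F(\kappa):=\lim_{k\to\infty}\frac1k\log L_k(\kappa)$$
*exists for every $\kappa>0$ and is continuous in $\kappa$. There is a sequence $\kappa_1<\kappa_2<\cdots$ tending to $1$ with the following properties.*

1. *$F$ vanishes on $(0,\kappa_1]$, and is positive and real analytic on each $(\kappa_d,\kappa_{d+1})$.*
2. *At*
$$\kappa_1=\frac1{\log4}=0.721\ldots\qquad\text{and}\qquad\kappa_2=\frac{2+\omega}{\log16}=0.867\ldots,$$
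*$F'$ is continuous and $F''$ jumps. Here $\omega\in(0,1)$ solves $\omega e^{-\omega}=2e^{-2}$.*
3. *At every $\kappa_d$ with $d\ge3$, $F'$ jumps. As $d\to\infty$ the jump tends to $\log2$, and*
$$1-\kappa_d\sim\frac{2^{-d}}{3\log2}.$$
4. *$F(1)=\log3-\frac43\log2$. Equivalently, $\sigma(k,1/\sqrt k)^{1/k}\to3/2^{1/3}$.*

A second sequence of transitions approaches the critical point from above.

**Theorem 2.2.** *$F$ is convex on $(1,\infty)$. For all sufficiently large $j$ there is a point $\hat\kappa_j>1$ at which $F'$ jumps. As $j\to\infty$ the jump tends to $\log 2$, and*
$$\hat\kappa_j-1\sim\tfrac{10}{21}\,2^{-j}.$$

We do not claim that these are the only singularities in $(1,\infty)$. Within each subcritical phase we can give full asymptotics, including the analogue of (1.2).

**Theorem 2.3.** *If $0<\kappa<\kappa_1$, then*
$$\lim_{k\to\infty}L_k(\kappa)=\prod_{m=0}^\infty\left[\left(1-\frac{\kappa}{2^m\kappa_1}\right)e^{\kappa/(2^m\kappa_1)}\right]^{-2^{m-1}}.\tag{2.1}$$
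*If $\kappa_d<\kappa<\kappa_{d+1}$, then $e^{-kF(\kappa)}L_k(\kappa)$ converges to the positive constant given in (3.11).*

The formula (1.1) has no zeros with $\operatorname{Re}\kappa<1$. Zero-free properties of this kind for Archimedean partition functions play a central role in Berman's work [3]. The tree behaves differently.

**Corollary 2.4.** *Continue $L_k$ holomorphically to the half-planes $\operatorname{Re}\kappa<1$ and $\operatorname{Re}\kappa>1$. Every complex neighbourhood of any $\kappa_d$ or $\hat\kappa_j$ contains a zero of $L_k$ for all sufficiently large $k$.*

### 2.2. Structure of proof

Write $\lambda=\log2$. We regard $l_1,\dots,l_k$ as particles, each of mass $\delta=4\lambda\beta^2$. Their total mass is $a=k\delta=4\lambda\kappa$. Thus $\kappa=1/\log4$ corresponds to $a=2$, and $\kappa=1$ to
$$a_c:=4\lambda=2.77\ldots.$$

Set $R_n(k)=2^{-k(k-1)\beta^2-k\beta^2n}\,\mathrm{MoM}_n(k,\beta)$. Then $R_n(0)=R_n(1)=1$ and $R_0(k)\le1$. Splitting (1.3) at the root gives
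$$R_{n+1}(k)=\sum_{j=0}^kw(k,j)R_n(j)R_n(k-j),\qquad w(k,j)=2^{-k}\binom kje^{\delta((2j-k)^2-k)/4}.\tag{2.2}$$
This is a one-step form of the recursion in [2].

For $k\delta<a_c$ let $R(k)=\lim_nR_n(k)$, which equals $L_k(\kappa)$ when $k\ge2$. Since $\mathbb E[\mathrm{lcl}(l_1,l_2)]=1$, Jensen's inequality in (1.5) gives $R(k)\ge1$. Let
$$Q(k)=\sum_{j=1}^{k-1}w(k,j)R(j)R(k-j).$$
Separating the terms $j=0,k$ in (2.2), we find for $k\ge2$ that
$$R(k)=\frac{Q(k)}{1-2^{-(k-1)(1-k\beta^2)}}\quad\text{if }k\beta^2<1,\qquad L_k(1)=Q(k)\quad\text{if }k\beta^2=1.\tag{2.3}$$

With $x=j\delta$ and $y=(k-j)\delta$, the entropy bounds for binomial coefficients give
$$\frac{e^{-a/4}}{k+1}\,e^{g(x,y)/\delta}\le w(k,j)\le e^{g(x,y)/\delta},\tag{2.4}$$
where, with $a=x+y$,
$$g(x,y):=\frac{(x-y)^2}4-x\log\frac{2x}a-y\log\frac{2y}a=V(x)+V(y)-V(a)+P(a).\tag{2.5}$$
Here and throughout,
$$V(x)=\frac{x^2}2-x\log x+x,\qquad p(x)=V'(x)=x-\log x,\qquad P(a)=\frac{a(a-a_c)}4.$$
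The function $p$ decreases on $(0,1]$ and increases on $[1,\infty)$, and $p(1)=1$.

Expanding in $z=(x-y)/a$,
$$g(x,y)=\frac{a(a-2)}4z^2-a\sum_{r\ge2}\frac{z^{2r}}{2r(2r-1)}.\tag{2.6}$$
Hence an even split has $g=0$. If $a\le2$ every other split has $g<0$, while if $a>2$ some split has $g>0$. This Curie–Weiss instability causes the first transition. As $a$ grows, the heavier group becomes unstable in its turn, and so on down the tree. The lighter group has mass at most $a_c/2<3/2$ and stays uniformly spread. This motivates the following definition.

**Definition.** A *descent* from $a\le a_c$ of length $d\geq0$ is a sequence $a=m_0\ge\dots\ge m_d\ge0$. Its *steps* are $y_i=m_i-m_{i+1}$, and its *value* is $\sum_{i<d}g(m_{i+1},y_i)$. It is a *chain* if $y_i\le m_{i+1}$ for all $i$ and $m_d$ is the first term not exceeding $2$. Let $\Phi(a)$ be the supremum of the values of chains from $a$. A chain attaining it is *optimal*.

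We shall show that $F(\kappa)=\Phi(a)/a$ for $\kappa\le1$, and that the $d$th phase is the range in which the optimal chain has length $d$. Optimal chains are orbits of a planar map. A stability analysis of this map shows that the length can change continuously only twice. One orbit can be written down exactly, and it gives all the constants near $\kappa=1$, on both sides.

## 3. Proof details

### 3.1. Range: $0<\kappa<1/\log4$

**Lemma 3.1.** *Fix $0<\alpha<2$ and put $B=4/(2-\alpha)$. For all sufficiently small $\delta$,*
$$0\le\log R(k)\le B\delta^2k(k-1)\qquad\text{whenever }k\delta\le\alpha.$$

*Proof.* We prove the upper bound for $R_n(k)$ by induction on $n$. It holds if $n=0$ or $k\le1$. Let $S$ be a sum of $k\ge2$ independent uniform signs. Gaussian linearisation and $\cosh t\le e^{t^2/2}$ give
$$\mathbb E\big[e^{\theta S^2}\big]\le(1-2\theta k)^{-1/2},\qquad0\le2\theta k<1.\tag{3.1}$$
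Take $\theta=\delta/4+B\delta^2/2$. For small $\delta$ we have $\theta\le\delta/2$ and $1-2\theta k\ge1/B$. If $S=2j-k$, then
$$j(j-1)+(k-j)(k-j-1)=\tfrac12k(k-1)+\tfrac12(S^2-k).$$
So (2.2), the induction hypothesis and (3.1) give
$$\log R_{n+1}(k)\le\tfrac12B\delta^2k(k-1)+\log\mathbb E\big[e^{\theta(S^2-k)}\big]\le\tfrac12B\delta^2k(k-1)+\frac{\theta^2k^2}{1-2\theta k}.$$
The last term is at most $B\delta^2k^2/4\le B\delta^2k(k-1)/2$. ∎

For $0<a<2$, let $r_+(a)$ and $r_-(a)$ be the upper and lower limits of $\log R(k)$ as $\delta\to0$ and $k\delta\to a$. By (2.2),
$$R(k)=\mathbb E\Big[e^{\delta(S^2-k)/4}R\big(\tfrac{k+S}2\big)R\big(\tfrac{k-S}2\big)\Big].$$
The integrand is uniformly integrable, by Lemma 3.1 and (3.1). The central limit theorem therefore gives
$$\chi(a)+2r_-(a/2)\le r_-(a)\le r_+(a)\le\chi(a)+2r_+(a/2),$$
where $\chi(a)=-\frac a4-\frac12\log(1-\frac a2)$. Iterating, and using $0\le r_\pm(x)\le Bx^2$ for small $x$, we obtain
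$$R(k)\to C(a):=\exp\sum_{m\ge0}2^m\chi(a/2^m),\qquad0<a<2.\tag{3.2}$$
This is (2.1).

### 3.2. Range: $1/\log4\le\kappa<1$

#### 3.2.1. The variational problem

Halving the mass shows that $\Phi\ge0$, and $\Phi=0$ on $[0,2]$ by definition. The definition and (2.6) give
$$\Phi(a)=\sup_{x+y=a}\big[g(x,y)+\Phi(x)+\Phi(y)\big]=:(\mathcal B\Phi)(a),\qquad0\le a\le a_c.\tag{3.3}$$
Consequently $\Phi>0$ on $(2,a_c]$, and *every descent from $a$ has value at most $\Phi(a)$*.

**Lemma 3.2.** *A descent from $a$ with $m_i\ge1$ and $y_i\le m_{i+1}$ for all $i<d$ has value at most*
$$9-\frac d4(a_c-a)-\frac18\sum_{i<d}(d-1-i)y_i.\tag{3.4}$$
*The function $\Phi$ is continuous on $[0,a_c]$. For $a<a_c$ optimal chains exist, and their lengths are locally bounded in $a$.*

*Proof.* Since $V'\ge1$ and $y_i\le2$, (2.5) gives
$$g(m_{i+1},y_i)\le y_i-y_i\log y_i-\tfrac14(a_c-m_i).$$
Also $\sum_{i<d}(a_c-m_i)=d(a_c-a)+\sum_{i<d}(d-1-i)y_i$. Apply the inequality $y-y\log y-\theta y\le e^{-\theta}$ with $\theta=(d-1-i)/8$, and use $\sum_{j\ge0}e^{-j/8}<9$. This proves (3.4).

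The functions $\mathcal B^n0$ are continuous and increase with $n$. They are at most $\Phi$, and at least the value of any chain of length at most $n$. So they converge to $\Phi$, and by (3.4) they eventually equal $\Phi$ on each compact subset of $[0,a_c)$. Hence $\Phi$ is continuous on $[0,a_c)$ and lower semicontinuous at $a_c$.

Multiplying a descent by $\theta>1$ multiplies the quadratic terms of its value by $\theta^2$ and the logarithmic terms by $\theta$. So $\Phi(a)/a$ is nondecreasing, and continuity at $a_c$ follows.

Finally, for $a<a_c$, choose maximisers in (3.3) successively, always following the heavier mass. The partial values are at least $-9$. By (3.4), the mass therefore falls to $2$ or below after a locally bounded number of steps. ∎

**Proposition 3.3.** *If $\delta\to0$ and $k\delta\to a<a_c$, then $\delta\log R(k)\to\Phi(a)$. If $\delta\to0$ with $k\delta=a_c$, then $\delta\log Q(k)\to\Phi(a_c)$.*

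*Proof.* By Lemma 3.1 we may assume $a\ge2$. For the lower bound, approximate any given chain by a strictly decreasing sequence of multiples of $\delta$. Keep only the corresponding terms in (2.3), and use (2.4) and $R\ge1$.

For the upper bound, consider $j\le k$ with $3/2<j\delta<a_c$. For large $k$ we have $(j-1)(1-j\beta^2)\ge1/4$. In the critical case this holds because $k/2<j\le k-1$. Hence $R(j)/Q(j)$ is bounded for these $j$.

Apply (2.3) repeatedly to the heavier group until its mass is at most $3/2$. Each lighter group, and the final group, contributes a bounded factor by Lemma 3.1. Every step is at least $\delta$. So (2.4) and (3.4) give, for a constant $K$,
$$Q(k)\le\sum_{d\ge1}(Kk)^d\exp\min\left\{\frac{\Phi(k\delta)}\delta,\ \frac9\delta-\frac{d(d-1)}{16}\right\}.$$
The terms with $d\le k^{2/3}$ sum to at most $e^{\Phi(k\delta)/\delta+o(k)}$, and the others to $o(1)$. ∎

Thus $F(\kappa)=\Phi(a)/a$ for $0<\kappa\le1$. It is convenient to work with $J=V+\Phi$, for which (3.3) reads
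$$J(a)=P(a)+\max_{0\le y\le a/2}\big[J(a-y)+V(y)\big].\tag{3.5}$$

#### 3.2.2. Optimal chains as orbits

Consider an optimal chain from $a\in(2,a_c)$. Each of its tails is also optimal.

We claim that $0<y_i<1$. The case $y_i=0$ is excluded because $P(m_i)<0$. If $y_i\ge1$, then $y_i\le m_{i+1}\le a_c-1<2$, so $J=V$ near both masses. Moving a little mass from $y_i$ to $m_{i+1}$ then increases $V(y_i)+V(m_{i+1})$. This is clear if the masses differ. If they are equal, they exceed $1$ and it follows from $V''>0$. This proves the claim, and also that $m_d\in(1,2]$.

By (2.5), the value of a descent is $\sum_{i<d}[P(m_i)+V(y_i)]+V(m_d)-V(a)$. An optimal chain maximises this among all descents from $a$, so
$$p(y_{d-1})=p(m_d),\qquad p(y_{i-1})=p(y_i)+P'(m_i)\quad(0<i<d).\tag{3.6}$$

We solve these equations from the bottom up. For $t\ge1$, let $u(t)\le1\le x(t)$ be the solutions of $p=t$. The *orbit* of $t$ is defined by
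$$a_0=x(t),\quad p_0=t,\qquad u_i=u(p_i),\quad a_{i+1}=a_i+u_i,\quad p_{i+1}=p_i+\tfrac12a_{i+1}-\lambda.$$
By Appendix A, $a_1>2$ for $t>1$. Hence $p_{i+1}\ge p_i+1-\lambda$ and $u_i\le e^{-(1-\lambda)i}$. All these quantities are analytic in $t>1$ and continuous at $t=1$.

Put $\bar t=p(2)=2-\lambda$. By (3.6), an optimal chain of length $d$ equals $(a_d(t),\dots,a_0(t))$ for a unique $t\in(1,\bar t]$, which we call its *label*. The orbit of $1$ is that of $\bar t$ delayed by one step:
$$a_{i+1}(1)=a_i(\bar t),\qquad p_{i+1}(1)=p_i(\bar t).$$

Define
$$J_d(t)=V(a_0)+\sum_{i<d}\big[V(u_i)+P(a_{i+1})\big],\qquad s_i=a_i'/p_{i-1}',$$
where derivatives of orbit quantities are taken with respect to $t$. Differentiating the recursion gives $J_d'=p_da_d'$ and
$$p_i'=\Big(1+\frac{s_i}2\Big)p_{i-1}',\qquad s_{i+1}=\frac{2s_i}{2+s_i}-\frac{u_i}{1-u_i},\qquad s_{i+1}'=\frac{s_i'}{(1+s_i/2)^2}+\frac{u_i\,p_i'}{(1-u_i)^3}.\tag{3.7}$$
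In Appendix A we verify that, on $(1,\bar t]$,
$$1<s_1<2,\quad s_2'>\tfrac1{10},\qquad s_1(1+)=\tfrac43,\quad0<s_2(1+)<\tfrac2{15},\quad s_3(1+)<0.\tag{3.8}$$

Let $I_d=\{t\in(1,\bar t]:s_1,\dots,s_d>0\}$. By (3.8), $I_1=I_2=(1,\bar t]$, whereas $I_3$ stays away from $1$.

**Lemma 3.4.** *Let $d\ge2$.*

1. *$I_d$ is an interval, $s_d$ is strictly increasing on $I_{d-1}$, and $1\le p_d'\le d+1$ on $I_d$. For $\xi<t$ in $I_d$,*
$$a_d(t)-a_d(\xi)\ge\frac{(t-\xi)^2}{20d^2}.\tag{3.9}$$
2. *The point $t_*=p(2a_c/3)$ belongs to $I_d$, and its orbit is*
$$u_i=\frac{a_c}6\,2^{-i},\qquad a_i=a_c-2u_i.\tag{3.10}$$

*Proof.* (1) On $I_d$, (3.7) gives $1/s_{i+1}\ge1/s_i+1/2$ for $i<d$. Hence $s_i\le2/i$ for $i\le d$, and $1\le p_d'\le d+1$. The last identity in (3.7) now gives $s_d'\ge1/(10d^2)$ on $I_{d-1}$. By induction $I_d$ is an interval. Since $a_d'\ge s_d>0$ on $I_d$, integrating twice gives (3.9).

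(2) We have $p(4u)=p(u)$ for $u=2\lambda/3=a_c/6$. Moreover, for every $u>0$,
$$p(u/2)-p(u)=\lambda-u/2=P'(a_c-u).$$
These two identities give (3.10).

On this orbit $s_1=\frac{a_0}{a_0-1}-\frac{u_0}{1-u_0}>1.3$ and $\frac{u_1}{1-u_1}<0.31$, so $s_2>0.47>4u_2$. If $i\ge2$ and $s_i\ge4u_i$, then $u_i<1/8$ and
$$s_{i+1}\ge u_i\left(\frac4{1+2u_i}-\frac1{1-u_i}\right)>2u_i=4u_{i+1}.$$
So every $s_i$ is positive. ∎

The proportions $\frac23,\frac16,\frac1{12},\dots$ in (3.10) describe harmonic measure on the $3$-regular tree. They play the part of the conformal extremals in the logarithmic Hardy–Littlewood–Sobolev inequality [5].

**Lemma 3.5.** *The label of an optimal chain of length $d$ lies in $I_d$. If $d\ge2$, it is less than $\bar t$.*

*Proof.* For given $a$ and $d$, the descent $(a,a_{d-1}(\xi),\dots,a_0(\xi))$ has value $f(\xi)-V(a)$, where
$$f(\xi)=P(a)+V(a-a_{d-1}(\xi))+J_{d-1}(\xi).$$
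Thus $f\le J(a)$, and
$$f'=a_{d-1}'\big[p(u_{d-1})-p(a-a_{d-1})\big].$$
If $\xi\in I_{d-1}$ and $0<a-a_{d-1}(\xi)<1$, it follows that $f'(\xi)$ has the sign of $a-a_d(\xi)$.

The first claim is trivial for $d\le2$. Let $t$ label an optimal chain from $a$ of length $d\geq3$. Then $f(t)=J(a)$, and $t\in I_{d-1}$ by induction. Suppose $s_d(t)\le0$. Just to the left of $t$ we then have $s_d<0$, hence $a_d>a$, hence $f'<0$. So $f>J(a)$ there, a contradiction.

For the second claim it suffices to take $d=2$. Suppose that $\bar t$ labels an optimal chain from $a=a_2(\bar t)=a_3(1)$. Form $f$ with $d=3$. Since $g(1,1)=0$, we have $f(1)=J(a)$. Just to the right of $1$ we have $s_3<0$, hence $a_3<a$, hence $f'>0$. This is again a contradiction. ∎

#### 3.2.3. The phases

The next lemma is a non-crossing argument of the kind used for the Frenkel–Kontorova model by Aubry and Le Daeron [1].

**Lemma 3.6.** *Let $m$ and $\tilde m$ be distinct optimal chains from $a,\tilde a\in(2,a_c)$, of lengths $d$ and $\tilde d$. Then $m_1\ne\tilde m_1$. Furthermore:*

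1. *if $a<\tilde a$, then $m_1<\tilde m_1$ and $d\le\tilde d$;*
2. *if $a=\tilde a$ and $m_1<\tilde m_1$, then $\tilde d=d+1$.*

*Proof.* By (3.6), an optimal chain is determined by $(m_0,m_1)$. Any optimal chain from $m_1$ could serve as its tail, so the optimal chain from $m_1$ is unique. That tail determines $y_0$ through (3.6). Hence $m_1$ determines $m$.

(1) Suppose that $m_1>\tilde m_1$. Then $a-\tilde m_1$ and $\tilde a-m_1$ lie strictly between $y_0$ and $\tilde y_0$, and their sum is $y_0+\tilde y_0$. Since $V$ is strictly concave on $[0,1]$, exchanging $m_1$ and $\tilde m_1$ increases the sum of the two maxima in (3.5). This is impossible, so $m_1<\tilde m_1$. Repeating the argument along the tails gives $d\le\tilde d$.

(2) Applying (1) to the tails gives $d\le\tilde d$; this is trivial if $m_1\le2$. Equality is excluded by Lemma 3.5, as $a_d$ is injective on $I_d$. So $\tilde d\ge2$. Now compare $m$ with the tail of $\tilde m$, which starts from $\tilde m_1<a$. By (1), $\tilde m_2<m_1$, and hence $\tilde d-2\le d-1$. ∎

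Let $A_d$ be the set of $a\in(2,a_c)$ admitting an optimal chain of length $d$. By Lemma 3.6, these sets are intervals arranged in increasing order, and only consecutive ones can meet. Put
$$b_1=2,\qquad b_2=a_1(\bar t)=a_2(1)=2+\omega.$$
Since $a_1$ and $a_2$ are strictly increasing, $A_1=(2,b_2]$ and the other $A_d$ cover $(b_2,a_c)$. Those with $d\ge3$ lie above $b_2+\min_{[1,\bar t]}u_2$. So $A_2$ has left endpoint $b_2$.

For $d\ge2$ the set $A_d$ is closed in $(b_2,a_c)$. Indeed, a limit of optimal chains of length $d$ is another such chain unless the labels tend to $1$. For $d=2$ this would force $a\to b_2$, and for $d\ge3$ it is excluded by Lemma 3.5.

Next, $b_{d+1}:=\sup A_d$ is less than $a_c$. Otherwise a limit of optimal chains would be a descent from $a_c$ with value $\Phi(a_c)$ and $y_0>0$. Inserting the term $a_c-y$ after its first term changes the value by $y\log(1/y)+O(y)$, because $P(a_c)=0$. This is positive for small $y$, a contradiction.

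Closedness and the local boundedness of lengths now show that, for $d\geq2$, the point $b_{d+1}$ lies in $A_d$ and in a later set. That set must be $A_{d+1}$. No point lies in both $A_d$ and $A_{d+2}$, so $b_{d+1}<b_{d+2}$. Local boundedness also gives $b_d\to a_c$. We set
$$\kappa_d=b_d/a_c.$$

On $(b_d,b_{d+1})$ the optimal chain is unique, and its label $t\in I_d$ solves $a_d(t)=a$. As $a_d'>0$, the function $J(a)=J_d(t)$ is real analytic there, with
$$J'(a)=p_d(t),\qquad J''(a)=\frac12+\frac1{s_d(t)}.$$
We can now read off the order of each transition.

- At $b_1$, $J'$ is continuous since $p_1(1)=p(2)$, and $J''$ jumps from $\frac12$ to $\frac54$.
- At $b_2$, $J'$ is continuous since $p_2(1)=p_1(\bar t)$. By (3.8), $J''$ jumps from below $\frac32$ to above $8$.
- At $b_{d+1}$ with $d\ge2$ there are two optimal chains, $m$ of length $d$ and $\tilde m$ of length $d+1$. Lemma 3.6 gives $\tilde y_0<y_0$. So $J'$ jumps by $p(\tilde y_0)-p(y_0)>0$.

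Since $F(\kappa)=(J(a)-V(a))/a$, this proves parts (1) and (2) of Theorem 2.1, and the first assertion of part (3).

#### 3.2.4. Accumulation at the critical point

Let $t$ and $\xi$ label the optimal chains from $b=b_{d+1}$ of lengths $d$ and $d+1$ respectively. Put $v=u_d(\xi)$, so that $v\le e^{-(1-\lambda)d}$. Both labels lie in $I_d$, and $a_d(t)-a_d(\xi)=v$. By Lemma 3.4,
$$0<p_d(t)-p_d(\xi)\le5d(d+1)\sqrt v\longrightarrow0.$$
The jump of $J'$ at $b$ is $p_{d+1}(\xi)-p_d(t)=P'(b)+o(1)$, which tends to $\lambda$. The jump of $F'$ is this quantity divided by $\kappa_{d+1}$, so it has the same limit.

The two chains have equal value, so $J_d(t)=J_d(\xi)+V(v)+P(b)$. On the other hand, integrating $J_d'=p_da_d'$ gives $J_d(t)-J_d(\xi)=v(p(v)+o(1))$. Therefore
$$P(b)=vp(v)-V(v)+o(v)=-v+o(v),$$
that is, $a_c-b_{d+1}\sim v/\lambda$.

In particular $a_c-b_d$ is exponentially small in $d$. So is $a_c-a_d(t_*)$. By (3.9), *every label of an optimal chain of length $d$ is exponentially close to $t_*$*. Hence $p_d(\xi)-p_d(t_*)\to0$, and $v\sim u_d(t_*)=a_c2^{-d}/6$. Thus $1-\kappa_{d+1}\sim2^{-d}/(6\lambda)$, which completes part (3).

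#### 3.2.5. The constant in Theorem 2.3

Put $b_0=0$. We prove by induction on $d$ that
$$R(k)\sim C(a)\,e^{\Phi(k\delta)/\delta}\qquad\text{as }\delta\to0,\ k\delta\to a\in(b_d,b_{d+1}),$$
for a positive continuous function $C$. The case $d=0$ is (3.2).

For $d\ge1$, the maximum in (3.3) is attained only at $(x,y)=(a_{d-1},u_{d-1})$ and its mirror image. We have $x\in(b_{d-1},b_d)$. For $d\le2$ this is because the label is less than $\bar t$. For $d\ge3$ it is because the optimal chain from $x$ is unique, as shown in the proof of Lemma 3.6. The maximum is nondegenerate, since
$$D:=-J''(x)-V''(y)=\frac{1-y}y\cdot\frac{a_d'}{a_{d-1}'}>0.$$

Let $n\to\infty$ in (2.2). By Proposition 3.3, the terms away from the two maxima are exponentially negligible. Near them we use the induction hypothesis and Stirling's formula, which gives $w$ the prefactor $e^{-a/4}\sqrt{a\delta/(2\pi xy)}$. Laplace's method then proves the claim, with
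$$C(a)=2e^{-a/4}\sqrt{\frac a{xyD}}\;C(x)\,C(y).$$
Iterating along the orbit,
$$C(a)=2^d\left(\frac{a_d\,a_0'}{a_0\,a_d'}\right)^{1/2}C(a_0)\prod_{i=0}^{d-1}\frac{e^{-a_{i+1}/4}\,C(u_i)}{\sqrt{1-u_i}}.\tag{3.11}$$
Here $t\in I_d$ solves $a_d(t)=a=4\lambda\kappa$, and $C(a_0)$ and $C(u_i)$ are given by (3.2). This completes the proof of Theorem 2.3.

### 3.3. Range: $\kappa=1$

By continuity, $J(a_c)=\lim_dJ(b_{d+1})$. In the notation of Section 3.2.4, $J(b_{d+1})=J_d(t)$. Since $J_d'=p_da_d'$ and $p_d=O(d)$,
$$J_d(t)-J_d(t_*)=O\big(d\,|a_d(t)-a_d(t_*)|\big)\longrightarrow0.$$
Hence, with $u_i$ as in (3.10),
$$\Phi(a_c)=V(\tfrac23a_c)-V(a_c)+\sum_{i\ge0}\big[V(u_i)+P(a_c-u_i)\big].$$
We have $\sum u_i=a_c/3$ and $\sum u_i^2=a_c^2/27$. The linear terms of $V$ cancel. Its quadratic terms, together with the terms in $P$, sum to
$$a_c^2\left(\tfrac29-\tfrac12+\tfrac1{54}-\tfrac1{12}+\tfrac1{108}\right)=-\tfrac13a_c^2.$$
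The logarithmic terms sum to $a_c$ times the entropy of $(\frac23,\frac16,\frac1{12},\dots)$, which is $\log3$. So $F(1)=\log3-a_c/3$, proving part (4).

### 3.4. Range: $\kappa>1$

#### 3.4.1. Existence of the limit

Let $h(l,l')=n-\mathrm{lcl}(l,l')$ be the height of the last common ancestor above the leaves. By (1.3),
$$T_n(k):=2^{-(k^2\beta^2-k+1)n}\,\mathrm{MoM}_n(k,\beta)=2^{-n}\sum_{l_1,\dots,l_k}2^{-\beta^2E},\qquad E=\sum_{i,j}h(l_i,l_j).$$
The factor $2^{-n}$ amounts to fixing $l_1$, so $T_n(k)$ increases to $\tau(k,\beta)$.

For a probability vector $\mu$ on the leaves, let $\mathrm{Ent}(\mu)=-\sum_l\mu_l\log\mu_l$ and $\mathcal E(\mu)=\sum_{l,l'}\mu_l\mu_{l'}h(l,l')$. Define
$$G_n(\kappa)=\max_\mu\big[\mathrm{Ent}(\mu)-\kappa\lambda\,\mathcal E(\mu)\big],\qquad G=\sup_nG_n.$$
The $G_n$ are nonnegative, convex and nonincreasing in $\kappa$, and they increase with $n$. Grouping configurations by their empirical measure gives
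$$T_n(k)\le(k+1)^{2^n}e^{kG_n(k\beta^2)},\qquad\lim_{k\to\infty}\tfrac1k\log T_n(k)=G_n(\kappa).$$
Hence $\liminf k^{-1}\log\tau\ge G(\kappa)$.

For the upper bound we may assume, at the cost of a factor $k$, that $i=1$ minimises $\sum_jh(l_i,l_j)$. Then $E\ge k\sum_jh(l_1,l_j)$. Put $\eta_M=\sum_{h>M}2^{h-1-\kappa h}$. It follows that $\tau\le k(1+\eta_0)^k$. So $G$ is finite on $(1,\infty)$, and continuous there by convexity.

Fix $\varepsilon\in(0,\frac12)$ with $(1-\varepsilon)\kappa>1$. Call $l_j$ *far* if $h(l_1,l_j)>M$, and let $r$ be the number of far particles. Configurations with $r>\varepsilon k$ contribute at most $k(2+2\eta_0)^k\eta_M^{\varepsilon k}$, which is at most $k$ for large $M$.

If $r\le\varepsilon k$, the pairs consisting of one far particle and one other particle contribute to $E$ at least
$$2(k-r)\sum_{\rm far}h(l_1,l_j)\ge k\sum_{\rm far}h(l_1,l_j).$$
These configurations therefore contribute at most
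$$k\sum_{r\le\varepsilon k}\binom kr\eta_M^r\,T_M(k-r)\le k(1+\eta_M)^k(k+1)^{2^M}e^{kG((1-\varepsilon)\kappa)}.$$
Let $k\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. We conclude that
$$F(\kappa)=G(\kappa)-\kappa\lambda,\qquad\kappa>1.$$

To connect this with $\Phi$, let $m_v$ be $a$ times the $\mu$-mass below the vertex $v$, and write $v0,v1$ for the children of $v$. Telescoping (2.5) gives, for any $a=4\lambda\kappa>0$,
$$\sum_{v\text{ internal}}g(m_{v0},m_{v1})-\frac14\sum_lm_l^2=a\big[\mathrm{Ent}(\mu)-\kappa\lambda\,\mathcal E(\mu)-\kappa\lambda\big]+nP(a).\tag{3.12}$$
The maximum of the left hand side is $\Psi_n(a)$, where $\Psi_n=\mathcal B^n\Psi_0$ and $\Psi_0(a)=-a^2/4$. For $a\le2$, (2.6) shows that only the uniform measure attains it.

On $[0,a_c]$ we have $\Psi_n\le\Phi$. Completing a chain by even splits shows that $\Psi_n\to\Phi$ there, locally uniformly on $[0,a_c)$. Thus
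$$G(1+)=\sup_nG_n(1)=\Phi(a_c)/a_c+\lambda.$$
So $F$ is continuous at $1$, and the proof of Theorem 2.1 is complete.

#### 3.4.2. Proof of Theorem 2.2

Convexity has just been shown. Let $\kappa>1$ be a point of differentiability of $G$ with $a\le3$, and let $\mu^{(n)}$ attain $G_n(\kappa)$. Then $-\lambda\mathcal E(\mu^{(n)})$ is a subgradient of $G_n$ at $\kappa$, so it converges to $G'(\kappa)$. The measure $\mu^{(n)}$ charges every leaf, because the entropy has infinite slope at zero.

Follow the heavier child down from the root. Let $c_h$ be the mass reached at height $h$, and let $z_h=c_{h+1}-c_h\le3/2$ be the mass of its sibling. Let $H$ be the largest height with $c_H\le2$, or $0$ if there is none. The measure is uniform below the vertex carrying $c_H$, and below each vertex carrying a $z_h$ with $h\ge H$.

Write $q_h(y)=p(y)-2^{-h-1}y$. Varying $c_h$ in (3.12) gives
$$q_H(z_H)=q_H(c_H),\qquad q_h(z_h)=q_{h-1}(z_{h-1})+P'(c_h)\quad(H<h<n).$$
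Here $1<c_H\le3$ and $1-\lambda\le P'(c_h)\le1$. Therefore
$$e^{-3-i}\le z_{H+i}\le e^{2-(1-\lambda)i},\qquad0\le i<n-H.\tag{3.13}$$
Since $\mathcal E=n+1-a^{-2}\sum_vm_v^2$, we have
$$\mathcal E=H+1+\sum_{h>H}\Big(1-\frac{c_h^2}{a^2}\Big)-\frac1{a^2}\Big[(2-2^{-H})c_H^2+\sum_{h\ge H}(2-2^{-h})z_h^2\Big].\tag{3.14}$$
Similarly,
$$\Lambda:=\sum_lm_l^2=2^{-H}c_H^2+\sum_{h\ge H}2^{-h}z_h^2.\tag{3.15}$$

By (3.13), $\mathcal E=H+O(1)$, so $H$ stays bounded as $n\to\infty$. Pass to a subsequence along which $H$ is constant and every $c_h$ converges, and keep the same notation for the limits. They satisfy (3.13)–(3.15), with $c_h\uparrow a$ and $G'(\kappa)=-\lambda\mathcal E$. They also satisfy
$$\Psi_{h+1}(c_{h+1})=g(c_h,z_h)+\Psi_h(c_h)+\Psi_h(z_h).\tag{3.16}$$

At finite $n$, splitting every leaf evenly gives $\Psi_{n+1}(a)\ge\Psi_n(a)+\Lambda/8$. If $H\ge1$, sibling leaves have equal masses, and merging them gives $\Psi_{n-1}(a)\ge\Psi_n(a)-\Lambda/4$. By (3.12), $\Psi_{n+1}(a)-\Psi_n(a)\to P(a)$. Hence in the limit
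$$\Lambda/8\le P(a),\qquad\text{and}\qquad P(a)\le\Lambda/4\quad\text{if }H\ge1.\tag{3.17}$$

Now let $\kappa\downarrow1$ through points of differentiability. As $\Lambda\ge2^{-H}$, (3.17) forces $H\to\infty$. Let $(\bar c_i)_{i\ge0}$ be any subsequential limit of $(c_{H+i})_{i\ge0}$. By (3.13) it increases strictly to $a_c$, and $\bar c_0\le2\le\bar c_1$. Passing to the limit in (3.16) gives
$$\Phi(\bar c_{i+1})=g(\bar c_i,\bar c_{i+1}-\bar c_i)+\Phi(\bar c_i).$$

Discard $\bar c_0$ if $\bar c_1=2$. Every initial segment of the sequence, read backwards, is then an optimal chain. These chains share a label, which must be $t_*$ by Section 3.2.4. Since $a_0(t_*)\ne2$, nothing was discarded. Thus $c_{H+i}\to a_i(t_*)$ for every $i$.

Dominated convergence in (3.14) and (3.15), using (3.10), now yields
$$\mathcal E-H\to1+\left(\tfrac23-\tfrac1{27}\right)-2\left(\tfrac49+\tfrac1{27}\right)=\tfrac23,\qquad\frac{2^H\Lambda}{a_c^2}\to\tfrac49+\tfrac1{36}\cdot\tfrac87=\tfrac{10}{21}.$$
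Since $P(a)\sim a_c^2(\kappa-1)/4$, we obtain from (3.17) that
$$G'(\kappa)=-\big(H+\tfrac23+o(1)\big)\lambda,\qquad\tfrac5{21}+o(1)\le2^H(\kappa-1)\le\tfrac{10}{21}+o(1).\tag{3.18}$$

For large $j$, define $\hat\kappa_j=\sup\{\kappa>1:G'(\kappa)<-(j+\frac16)\lambda\}$. This is well defined because $G'(1+)=-\infty$, and $\hat\kappa_j\to1$. By the first estimate in (3.18), $H\ge j$ just to the left of $\hat\kappa_j$, and $H\le j-1$ just to the right. The second estimate, applied on both sides, gives $\hat\kappa_j-1\sim\frac{10}{21}2^{-j}$. It then forces $H=j$ on the left and $H=j-1$ on the right. So $G'$, and with it $F'$, jumps by $\lambda+o(1)$ at $\hat\kappa_j$. ∎

### 3.5. Proof of Corollary 2.4

The argument is that of Yang and Lee [16]. By (1.5) and the formula for $T_n(k)$, on each side of $\kappa=1$ the function $L_k$ is a convergent sum of real exponentials in $\kappa$ with nonnegative coefficients. It therefore extends holomorphically to the corresponding half-plane. It is log-convex on the real axis there, and $|L_k(\kappa)|\le L_k(\operatorname{Re}\kappa)$.

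Suppose that, for infinitely many $k$, $L_k$ has no zero in some small disc centred at $\kappa_d$ or $\hat\kappa_j$. The branches of $L_k^{1/k}$ that are positive on the real diameter are then holomorphic and uniformly bounded in the disc. By Montel's theorem a subsequence converges to a holomorphic function, which equals $e^F$ on that diameter. This contradicts the jump in $F'$ or $F''$ at the centre. ∎

## Appendix A. Explicit estimates for the first three steps

We prove (3.8).

**The first step.** Let $t>1$. The only zeros of $z-\log z-t$ in $\mathbb C\setminus(-\infty,0]$ are $x(t)$ and $u(t)$. Indeed, a non-real zero $re^{i\theta}$ would have $r=\theta/\sin\theta>1$, and hence $t=\theta\cot\theta-\log r<1$.

The residues of $(z-\log z-t)^{-1}$ at the two zeros are $x'(t)$ and $u'(t)$. Integrating around a keyhole contour therefore gives
$$s_1(t)=1+\int_0^\infty\frac{dr}{(r+\log r+t)^2+\pi^2}.$$
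The substitution $y=r+\log r+t$, for which $dy>dr$, shows that the integral is less than $1$. So $1<s_1<2$, and in particular $a_1>2$ for $t>1$. Differentiating under the integral and using $2\pi|y|\le y^2+\pi^2$ gives $|s_1'|<1/\pi$.

Near $t=1$ the two roots have the convergent Puiseux expansions
$$1\pm\sqrt{2(t-1)}+\tfrac23(t-1)+\cdots,$$
so $s_1(1+)=4/3$.

**The second and third steps.** At $t=1$ we have $a_1=2$, $p_1=2-\lambda=1.3068\ldots$ and $u_1=\omega$. Since $p(0.40)>1.316$ and $p(0.41)<1.302$, we have $0.40<\omega<0.41$. By (3.7),
$$s_2(1+)=\frac45-\frac\omega{1-\omega}\in\Big(\frac1{10},\frac2{15}\Big).$$
Next, $p_2(1)=3+\omega/2-2\lambda<1.82<p(1/6)$, so $u_2(1)>1/6$. Therefore
$$s_3(1+)<\frac2{15}-\frac15<0.$$
Finally, on $(1,\bar t]$ we have $p_1'>3/2$, and so $u_1(t)\ge u_1(\bar t)=u_2(1)>1/6$. The last identity in (3.7) gives
$$s_2'>-\frac4{9\pi}+\frac16\cdot\frac32>\frac1{10}.$$
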